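# Which Indirect Supervision Signals Can Replace Gold Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect supervision is most attractive when labels are complex and the label space is huge. We determine which supervision signals can replace gold labels in this regime, and at what cost. The transition from labels to annotations may be unknown, non-invertible and instance-dependent. Our theory introduces *opacity*, a number $\rho$ that depends only on the signal. For every signal with separation degree $\gamma$, learning the hardest class of DS dimension $d$ to error $\varepsilon$ takes $\widetilde O(d\rho/(\gamma\varepsilon))$ annotations, and requires $\Omega(d(\rho+1/\gamma)/\varepsilon)$ once $d\gtrsim\log(2\rho)$. Thus, at constant separation, a gold label is worth $\rho$ annotations up to logarithmic factors. It follows that a signal preserves the learnability of all classes if and only if it is separated and a single annotation can be converted into a noisy label that is correct with probability bounded away from zero. With $c$ labels, a signal that identifies a label from a constant number of repeated annotations has opacity $O(\log\log c)$, and partial annotation attains this bound.

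## 1 Introduction

We consider multiclass classification in which the learner observes an annotation that depends on the gold label, but never the label itself. The annotation may be a corrupted label, a set of candidates, one part of a structure, or the answer to a question about the label.

Wang, Ning and Roth [19] proposed a general framework for such problems. Its central condition, *separation*, asks that different labels induce well-separated distributions over annotations. Under separation and a complexity condition, they bound the error in terms of the Natarajan dimension multiplied by $\log c$, where $c$ is the number of labels. For structured outputs, $\log c$ is the length of the output, and for outputs of unbounded length the bound is vacuous. With gold labels, in contrast, the sample complexity is determined by the DS dimension and does not depend on $c$ [4, 9, 17].

This leaves two basic questions. Which signals can teach everything that gold labels can teach? And, for a given signal, how many annotations replace one gold label? We show that neither separation nor the mutual information under a uniform label answers them. The answer depends on how much an annotation reveals at every scale of uncertainty about the label.

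Our contributions are as follows.

1. We define the *opacity* $\rho$ of a signal and prove upper and lower sample complexity bounds for every signal (Theorem 4.3). They match up to logarithms at constant separation and have no other dependence on $c$. The upper bound has the fast rate $\widetilde O(1/\varepsilon)$ and tolerates misspecification (Proposition 4.4), two directions raised in [19].
2. We characterize the signals that preserve the learnability of every class. They are the separated signals from which a noisy label can be computed (Theorem 5.1).
3. We prove a tight $\log\log c$ bound for signals that can be decoded by repetition (Proposition 5.4). For a label with two parts, revealing a random part has opacity $\Theta(\log\log c)$, while revealing a random linear combination has bounded opacity (Example 5.5).

The proofs are collected in the appendix.

## 2 Related Work

**Specific Indirect Supervision Problems.** Superset annotations were analyzed under the small ambiguity degree condition in [6, 15], with bounds that grow with $c$. Ning et al. [16] compare partial and complete annotation of structures, and He et al. [14] propose an information measure for predicting the benefit of a signal. Hanneke et al. [13] show that, when several answers are correct, seeing one answer can be strictly weaker than seeing all of them. They fix the feedback and characterize the learnable classes under a different loss. We characterize the feedback.

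**Frameworks for Indirect Supervision.** Van Rooyen and Williamson [18] treat known, invertible transitions. We use the framework of [19], with prior knowledge given by a convex family of annotation distributions for each label. Wu, Grama and Szpankowski [20] use such families in online learning and identify their Hellinger gap as the relevant measure of separation. Their bounds depend on the logarithm of the number of hypotheses or of labels. To our knowledge, no earlier result decides whether an arbitrary given signal forces a dependence on $c$.

**Techniques.** We use the optimal multiclass learner of Pabbaraju [17] through sample compression [10]. Compression and lists were used to shrink large label spaces in [4, 5], in the latter together with multiplicative weights. Our last selection step adapts Le Cam–Birgé tests and the criterion of Baraud, Birgé and Sart [1, 3]. The lower bound borrows from wiretap coding and privacy amplification [2, 21], and it uses the soft-covering argument for superposition codes [7].

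## 3 Preliminaries

Logarithms are in base 2. The instance, label and annotation spaces $\mathcal X,\mathcal Y,\mathcal O$ are countable, and $2\le c=|\mathcal Y|\le\infty$.

A *signal* is a collection $(\mathcal D_y)_{y\in\mathcal Y}$ of nonempty convex sets of distributions on $\mathcal O$, known to the learner. Its *transition class* $\mathcal T$ consists of all $T$ with $(T(x))_y\in\mathcal D_y$ for all $x,y$. A known instance-independent transition is the case in which every $\mathcal D_y$ is a singleton. Nonconvex families behave as their convex hulls (Remark A.7). We measure the *separation degree* in Hellinger distance:
$$\gamma=\inf_{y\ne y'}\ \inf_{P\in\mathcal D_y,\,Q\in\mathcal D_{y'}}\Big(1-\sum_o\sqrt{P(o)Q(o)}\Big).$$

Given a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, the data are generated by $X\sim D_X$, $Y=h_0(X)$ and $O\sim(T_0(X))_Y$, where $D_X$, $h_0\in\mathcal H$ and $T_0\in\mathcal T$ are unknown. The learner sees $m$ independent copies of $(X,O)$ and outputs a possibly randomized classifier $\hat h$, whose risk is $R(\hat h)=\mathbb P(\hat h(X)\neq Y)$. Let $m_{\mathcal H}(\varepsilon)$ be the least $m$ for which some learner has $\mathbb E R(\hat h)\le\varepsilon$ for all $D_X,h_0,T_0$. We call $\mathcal H$ *learnable* from the signal if $m_{\mathcal H}(\varepsilon)<\infty$ for all $\varepsilon>0$. This is the uniform (PAC) version of the definition in [19].

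A *pseudo-cube* on a finite set of instances is a nonempty finite set of labelings with the following property: for each labeling and each instance, another labeling in the set differs from it exactly at that instance. The *DS dimension* of $\mathcal H$ is the largest number of instances on which the restriction of $\mathcal H$ contains a pseudo-cube. We study
$$M(d,\varepsilon)=\sup\{m_{\mathcal H}(\varepsilon):\ \mathcal H\text{ has DS dimension at most }d\},$$
where the supremum also ranges over countable $\mathcal X$.

We use three known results.

- **Gold labels** [4, 9, 17]. A class is learnable from gold labels if and only if its DS dimension $d$ is finite. The sample complexity for error $\varepsilon$ and confidence $1-\delta$ is $\Theta((d+\log(1/\delta))/\varepsilon)$.
- **Compression** [10, 17]. If the DS dimension is at most $d$ and $n\geq2$, there are $s=O(d\log n)$ and a map $\operatorname{Rec}$ from labeled sequences to classifiers with the following property. Every realizable sample of size at most $n$ has a sequence of at most $s$ of its examples, with repetitions allowed, whose image under $\operatorname{Rec}$ is correct on the whole sample.
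- **Minimax** [11]. Suppose $\Phi(g,\nu)$ is real-valued, concave and continuous in $g$ on a compact convex set, and affine in $\nu$ on a convex set. Then $\max_g\inf_\nu\Phi=\inf_\nu\max_g\Phi$.

## 4 General Sample Complexity Bounds

In this section we define opacity and state the bounds that it determines. The definition involves only one label and one annotation at a time.

**Definition 4.1 (Exposure).** A *source* is a random pair $(Y,O)$ in which $Y$ has finite support and the law of $O$ given $Y=y$ lies in $\mathcal D_y$. It is *$r$-spread* if $\mathbb P(Y=y)\le2^{-r}$ for all $y$. Let
$$S=-\log \mathbb P(Y),\qquad S'=-\log\mathbb P(Y\mid O)$$
be the surprisals of the realized label before and after annotation. For $t>0$, put
$$\varphi_t=\frac{(\min\{S,t\}-S')_+}{t}\in[0,1].$$
The *exposure* of the source at scale $t$ is $\xi_t=\mathbb E\varphi_t$.

Informally, $\xi_t$ is the fraction of a random $t$-bit hash of the label that the annotation reveals.

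**Definition 4.2 (Opacity).** A signal is *$r$-opaque* if there are finitely many $r$-spread sources and probability weights on them such that their average exposure is at most $1/r$ at every scale $t>0$. Its *opacity* is
$$\rho=\sup\{r\ge1:\text{the signal is }r\text{-opaque}\}.$$

Every signal is $1$-opaque, and $\rho\le\log c$. Gold labels have $\rho=1$. The averaging in the definition is essential, because different sources may be exposed at different scales.

**Theorem 4.3.** There is an absolute constant $C$ such that, for every signal, every integer $d\ge1$ and every $0<\varepsilon<1/24$, the following hold.

(i) (Upper bound)
$$M(d,\varepsilon)\le C\,\frac{d\rho}{\gamma\varepsilon}\,\log^5\frac{d\rho}{\gamma\varepsilon}.$$

(ii) (Lower bound) If $d\ge C\log(2\rho)$, then
$$M(d,\varepsilon)\ge\frac{d}{C\varepsilon}\Big(\rho+\frac1\gamma\Big).$$
For every $d\ge1024$, the same bound holds with $\sqrt\rho$ in place of $\rho$, including when $\rho=\infty$ or $\gamma=0$.

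At constant separation and for $d\ge C\log(2\rho)$, the theorem gives $M(d,\varepsilon)=\widetilde\Theta(\rho d/\varepsilon)$. In general, the ratio to the gold sample complexity lies between $\max\{\rho,1/\gamma\}$ and $\rho/\gamma$, up to logarithms. Both ends occur (Section 5.3).

For the lower bound, we build a class whose target is a sequence of secrets of doubling lengths. A gold label carries hashes at every scale below its own, which keeps the DS dimension small however many scales there are. Annotations expose only a $1/\rho$ fraction of each scale. For the upper bound, duality turns bounded opacity into a budget for each scale. An annotation then either improves a distribution over hypotheses or places its label in a list at a smaller scale. Compression transfers this progress to other instances.

The same learner tolerates errors in both the hypothesis class and the transition class.

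**Proposition 4.4 (Misspecification).** Let $\mathcal H$ have DS dimension at most $d$, and let $(X,Y,O)$ have any distribution. Suppose there are $h\in\mathcal H$ and an event $G$ with $\mathbb P(G)\ge1-\eta$ such that $Y=h(X)$ on $G$, and the law of $O$ given $G$ and $X=x$ lies in $\mathcal D_{h(x)}$. Then a learner that does not know $\eta$ achieves, for every $m\ge1$,
$$\mathbb E R(\hat h)\le\frac C\gamma\Big(\eta+\frac{d\rho\log^5(m+1)}{m}\Big).$$

## 5 Universality

Call a signal *universal* if every class that is learnable from gold labels is learnable from the signal. We first characterize universality. We then bound the opacity of concrete signals and examine its interaction with separation.

### 5.1 Universality by Guessing

A signal is *guessable* if there are $p>0$ and a randomized map $g:\mathcal O\to\mathcal Y$ such that $\mathbb P_{O\sim P}(g(O)=y)\ge p$ for all $y$ and all $P\in\mathcal D_y$. In other words, $g(O)$ is a noisy label whose noise rate is at most $1-p$.

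**Theorem 5.1 (Universality).** The following are equivalent.

1. The signal is universal.
2. $\gamma>0$ and $\rho<\infty$.
3. $\gamma>0$ and the signal is guessable.

If they fail, some class of DS dimension at most $1024$ is not learnable from the signal.

When $c$ is finite, uniform guessing has $p=1/c$, so separation alone is the criterion. For infinite label spaces, one annotation must give a fixed chance of naming the entire label. A signal that fails this test is not universal, even if a few annotations of the same instance would identify its label.

**Proposition 5.2 (Lists).** Suppose $g:\mathcal Y\times\mathcal O\to[0,1]$ satisfies $\sum_y g(y,o)\le\ell$ for all $o$, where $\ell\geq1$, and $\mathbb E_P\,g(y,O)\ge p>0$ for all $y$ and $P\in\mathcal D_y$. Then
$$\rho\le 2/p+\log(2\ell/p).$$

**Example 5.3 (Noisy Supersets).** Let the annotations be sets of at most $\ell$ labels. Let $\mathcal D_y$ be given by the concentration condition of [19], namely $P(y\in O)-P(y'\in O)\ge\gamma_C$ for all $y'\ne y$. Distinct families are at total variation distance at least $\gamma_C$, so $\gamma\ge\gamma_C^2/2$. Proposition 5.2 applies with $g(y,o)=\mathbb 1\{y\in o\}$ and $p=\gamma_C$. These signals, which include multiclass Massart noise, are therefore universal, with a rate $\widetilde O(d/\varepsilon)$ that does not depend on $c$.

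### 5.2 Bounding Opacity by Repetition

**Proposition 5.4 (Repetition).** Let $c<\infty$. Suppose a decoder returns $y$ with probability at least $2/3$ from $k$ independent draws from any $P\in\mathcal D_y$, for every $y$. Then
$$\gamma\ge\frac1{18k},\qquad \rho\le24k\log\log(4c).$$
Consequently, $M(d,\varepsilon)=\widetilde O(k^2d\log\log(4c)/\varepsilon)$.

The hypothesis says only that $k$ annotations suffice to learn the label of a single instance. So the one-instance problem controls every learning problem, up to a polynomial and a factor $\log\log c$. This factor is necessary.

**Example 5.5 (Parts versus Combinations).** Let $\mathcal Y=\mathbb F_q^2$, and consider two known transitions.

(a) The annotation is $(i,y_i)$, with $i$ uniform in $\{1,2\}$.

(b) The annotation is $(z,\,zy_1+y_2)$, with $z$ uniform in $\mathbb F_q$.

Both have $\gamma\ge1/2$, both can be decoded with $k=3$, and both reveal exactly half of the entropy of a uniform label. Nevertheless, $\rho=\Theta(\log\log c)$ in (a), while $\rho\le48$ in (b).

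With an infinite alphabet, signal (a) is not universal. It is equivalent to a noiseless superset signal of ambiguity degree $1/2$. Hence the small ambiguity degree condition of [6, 15] does not preserve learnability for infinite label spaces.

### 5.3 Opacity and Separation

The next example shows that the gap in Theorem 4.3 cannot be closed in terms of $\rho$ and $\gamma$ alone.

**Example 5.6 (Silent versus Misleading Annotators).** Let $k\ge2$ be an integer. The labels are $0$, $1$ and the pairs $(b,B)$, where $b\in\{0,1\}$ and $B\subset\mathbb N$ is finite. Two annotators each report the gold label with probability $1/k$. Otherwise, the first reports a blank. The second also reports a blank, except that for a label $(b,B)$ it reports $1-b$.

Both signals have $\gamma=1/k$ and $k\le\rho\le3k$. Yet $M(d,\varepsilon)=\widetilde O(kd/\varepsilon)$ for the first and $M(d,\varepsilon)=\Omega(k^2d/\varepsilon)$ for the second.

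## 6 Conclusion and Future Work

Separation and opacity decide exactly whether a signal can replace gold labels. At constant separation, opacity also gives the cost of the replacement up to logarithms.

The results have three limitations. When both $\rho$ and $1/\gamma$ are large, we determine the cost of an individual signal only up to a square. The lower bound concerns the hardest class of a given dimension, and particular classes may be easier. Finally, our learner is not computationally efficient. It would also be useful to extend the characterization to transition classes that impose constraints across instances.

## Broader Impact

This work is theoretical. It may inform the design of annotation protocols, since questions that carry the same number of bits can differ in their worst-case value for learning. The lower bounds concern specially constructed classes and should not be read as privacy guarantees for partially released labels.

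## A Appendix

We use two elementary properties of exposure.

**(E1)** The function $t\mapsto\varphi_t$ is nondecreasing on $(0,S]$ and nonincreasing on $[S,\infty)$. Also, $t\varphi_t$ is nondecreasing.

**(E2)** $\xi_t\le\mathbb P(S'\le t)$, $\ \xi_t\le H(Y)/t$, and $\xi_t\le(I(Y;O)+1)/t$.

For the last inequality, write $z=\mathbb P(y\mid o)/\mathbb P(y)$. Then $\mathbb E(S-S')=I(Y;O)$ and $\mathbb E(S'-S)_+=\sum_{y,o}\mathbb P(y)\mathbb P(o)\,(z\log(1/z))_+\le1$.

### A.1 Proof of Theorem 4.3 (i) and Proposition 4.4

Assume $\rho<\infty$ and $\gamma>0$. Put $r=\lfloor\rho\rfloor+1$, $W=16r$ and $\lambda=1+\log W$. The first lemma distributes a budget $W$ over finitely many scales.

**Lemma A.1.** There are scales $W\le t_1<\dots<t_K$ with $t_{i+1}\ge2t_i$, and positive integers $w_1,\dots,w_K$ with sum $W$, such that every $W$-spread source satisfies $\sum_i w_i\xi_{t_i}\ge7$.

*Proof.* We may assume that $W$-spread sources exist. By (E2), each gives a vector $(\xi_{2^jW})_{j\ge0}$ in the space $c_0$ of sequences tending to zero.

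The signal is not $r$-opaque, so any finite average of these sources has exposure above $1/r$ at some scale $t$. By (E1) we may take $t\ge W$, and rounding $t$ up to the form $2^jW$ loses at most a factor 2. Thus the convex hull of the vectors misses the open ball of radius $1/(2r)$ in $c_0$. The Hahn–Banach theorem gives $\pi\in\ell_1$ of norm one such that
$$\sum_j\pi_j\xi_{2^jW}\ge\frac1{2r}$$
for every such source. Since exposure is nonnegative, we may replace $\pi$ by $|\pi|$ and regard it as a distribution on scales.

Let $\pi'$ be the empirical distribution of the quantiles of $\pi$ of orders $(a-\frac12)/W$, for $a=1,\dots,W$. The masses of any interval under $\pi$ and $\pi'$ differ by at most $1/W$. The superlevel sets of $t\mapsto\varphi_t$ are intervals, so $\int\varphi_t\,d\pi'\ge\int\varphi_t\,d\pi-1/W$. Let $t_i$ be the distinct quantiles and $w_i$ their multiplicities. Then $\sum_iw_i\xi_{t_i}\ge W/(2r)-1=7$. ∎

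Put $\sigma_j=\sum_{i\ge j}w_i/t_i\le1$, with $\sigma_{K+1}=0$.

We next regroup the weights by the binary decomposition used in Fenwick trees [12]. Split $\{1,\dots,W\}$ into consecutive segments of sizes $w_1,\dots,w_K$. Let $\operatorname{low}(a)$ be the largest power of two dividing $a$, and let $u_i$ be the sum of $\operatorname{low}(a)$ over segment $i$. Then $\sum_iu_i\le W\lambda$.

Starting at $a=w_1+\dots+w_{j-1}$, repeatedly replace $a$ by $a-\operatorname{low}(a)$. This visits at most $\lambda$ positive integers, and their intervals $(a-\operatorname{low}(a),a]$ partition the first $j-1$ segments. Let $N_j\subseteq\{1,\dots,j-1\}$ index the segments containing the visited integers. Then $|N_j|\le\lambda$, and every sequence $0\le p_1\le p_2\le\cdots$ satisfies
$$\sum_{1\le i<j}w_ip_i\le\sum_{i\in N_j}u_ip_i.\tag{1}$$

Finally, set $t_0=W+1$, $u_0=6$ and $\alpha_i=1/(2(\lambda+1)u_i)$. Since $W\ge32$ and the scales $t_1,\dots,t_K$ at least double,
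$$\frac1{\alpha_i}\le2^{t_i},\qquad\sum_{i=0}^K\frac1{\alpha_i}=O(W\lambda^2),\qquad\sum_{j=1}^Kt_j\sigma_j\le2W.\tag{2}$$

A *list map of level $i$* assigns to each $o$ a set $L_i(o)$ of at most $4^{t_i}$ labels. The second lemma describes the progress available from one annotation.

**Lemma A.2.** Let $1\le j\le K$, and let $\mu$ be a finitely supported distribution on $\mathcal Y$. There are distributions $q(\cdot\mid o)\ge\mu/2$ on $\operatorname{supp}\mu$ and list maps $L_0,\dots,L_{j-1}$ such that every $y\in\operatorname{supp}\mu$ and $P\in\mathcal D_y$ satisfy at least one of the following.

(a) $\mathbb E_P\log\big(q(y\mid O)/\mu(y)\big)\ge1/\sigma_j$.

(b) $P(y\in L_i(O))\ge\alpha_i$ for some $0\le i<j$.

For $j=K+1$, there are list maps such that (b) holds for all $y\in\mathcal Y$ and $P\in\mathcal D_y$.

*Proof.* A strategy consists of $q$ as in the statement and functions $g_i:\mathcal Y\times\mathcal O\to[0,1]$ with $\sum_yg_i(y,o)\le2^{t_i}$. Against a source supported on $\operatorname{supp}\mu$, its payoff is
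$$\Phi=\sigma_j\,\mathbb E\log\frac{q(Y\mid O)}{\mu(Y)}+\sum_{i\in N_j\cup\{0\}}u_i\,\mathbb E\,g_i(Y,O).$$
For $j=K+1$, omit the first term and allow all sources. The strategies form a compact convex set in the product topology. The payoff is concave in the strategy, and it is continuous by dominated convergence. It is affine in the joint law of the source. These laws form a convex set because each $\mathcal D_y$ is convex.

We claim that every source has a response with $\Phi\ge2$. Take $q(y\mid o)=(\mu(y)+\mathbb P(y\mid o))/2$. By nonnegativity of the KL-divergence, the first term is at least $\sigma_j(I(Y;O)-1)$.

If $\mathbb P(S\le W+1)\ge1/2$, let $g_0$ indicate the labels of mass at least $2^{-t_0}$. Then $\Phi\ge-1+3=2$.

Otherwise, condition the source on $S>W+1$. This event depends only on $Y$ and has probability above $1/2$. The result is therefore a $W$-spread source, and its mutual information $I'$ satisfies $I(Y;O)\ge I'/2$. In the conditioned source, let $p_i=\mathbb P(S'\le t_i)$, and let $g_i$ indicate the labels of posterior mass at least $2^{-t_i}$. In the original source, $\mathbb E g_i(Y,O)\ge p_i/2$. By (1), (E2) and Lemma A.1,
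$$\Phi\ge\frac12\Big(\sigma_j(I'+1)+\sum_{1\le i<j}w_ip_i\Big)-\frac32\sigma_j\ge\frac72-\frac32=2.$$

By the minimax theorem, one strategy has $\Phi\ge2$ against all sources. Apply it to the source with $Y=y$ and $O\sim P$. If the first term is at least 1, then (a) holds. Otherwise, $\mathbb E_Pg_i(y,O)\ge2\alpha_i$ for some $i$. Then (b) holds for $L_i(o)=\{y:g_i(y,o)\ge\alpha_i\}$, which has size at most $2^{t_i}/\alpha_i\le4^{t_i}$. ∎

Fix one choice of these objects for each $(j,\mu)$, and one for $j=K+1$.

**Programs.** Consider $n\ge\max\{2,\rho\}$ independent examples, indexed by *positions* $a\in[n]$. All instances $x_a$ are visible. Assign each position independently and uniformly to group 1, 2 or 3. Let $s$ and $\operatorname{Rec}$ come from the compression result.

A *program* is a finite sequence of rounds followed by an output instruction. It reads annotations only from group 1. An initial round, of level $K+1$, provides at every position the list maps of Lemma A.2 for $j=K+1$.

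Each later round has a level $j\in\{0,\dots,K\}$ and at most $s$ *seeds*. A seed is a position $a$ in group 1 with a pointer to an earlier round of level above $j$. That round provides a list map $L_j$ at $a$, and hence a list $L_j(o_a)$. Choosing one label from each seed's list and applying $\operatorname{Rec}$ gives a labeling of $[n]$. Let $F$ be the multiset of these labelings, so that $|F|\le4^{st_j}$.

- If $j\ge1$, the round also specifies a sequence of *update* positions in group 1. Start with the uniform distribution on $F$, and let $\mu_a$ denote the current law of $f(a)$. An update at $a$ multiplies the weight of each $f$ by $q(f(a)\mid o_a)/\mu_a(f(a))$, where $q$ is given by Lemma A.2 for $(j,\mu_a)$. The weights remain positive and sum to one. After its last update, the round provides at each position $a$ the list maps for $(j,\mu_a)$.
- If $j=0$, the round instead names one member of $F$ by its index.

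The output instruction gives at most $s$ positions, each with a pointer to a round of level 0. Each position is labeled by the member of $F$ named in that round. Applying $\operatorname{Rec}$ gives the output $f_\Pi$ of the program $\Pi$.

Ill-formed programs are discarded. We use a prefix-free encoding in which an integer $k\ge0$ takes $O(\log(k+2))$ bits. Writing $|\Pi|$ for the length, we have $\sum_\Pi2^{-|\Pi|}\le1$.

Call a position *clean* if its event $G$ occurs. Condition on the instances and the set of clean positions. A clean position has label $y_a=h(x_a)$ and an independent annotation with some law $P_a\in\mathcal D_{y_a}$.

**Lemma A.3.** There are a program $\Pi^*$ and a set of *spent* positions, both determined by group 1, its annotations and auxiliary randomness, such that $f_{\Pi^*}(a)=y_a$ at every clean unspent position, and
$$\mathbb E\big[|\Pi^*|+\#\text{spent}\big]=O(d\rho\log^5n).$$

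*Proof.* The construction may use all the $y_a$ and $P_a$, since it only has to show that a short program exists. To *spend* a position means to examine whether it is in group 1 and, if it is, to read its annotation. Unspent positions are never examined. Given the history, their groups and annotations therefore remain independent, with their original laws.

Every clean position that is neither spent nor finished carries a level $j$ and a pointer to a round whose list map at that position satisfies
$$P_a(y_a\in L_j(O))\ge\alpha_j.\tag{3}$$
The initial round supplies such levels and pointers. Process the levels in the order $j=K,\dots,0$. Let $A$ be the current set of positions at level $j$, and put $b_j=6(s\ln(n+1)+1)/\alpha_j$. If $|A|\le b_j$, spend all of $A$ and go to the next level. Otherwise, make the following attempt, and then repeat with the new $A$.

*Capture.* Spend each member of $A$ independently with probability $b_j/|A|$. A spent member is a *hit* if it is in group 1 and $y_a\in L_j(o_a)$. By (3), the members are hits independently, each with probability at least $\alpha_jb_j/(3|A|)$. Compress the correctly labeled hits, and let $f^*$ be the reconstruction.

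There are at most $(n+1)^s$ correctly labeled sequences of at most $s$ members of $A$. If the reconstruction of one of them errs on at least half of $A$, the probability that none of its errors is a hit is at most $\exp(-\alpha_jb_j/6)=(n+1)^{-s}/\mathrm e$. Since $f^*$ is correct on all hits, with probability above $1/2$ it is correct on more than half of $A$. Call such an attempt *successful*.

An unsuccessful attempt ends here and adds nothing to the program. After a successful one, open a round of level $j$ whose seeds are the compressed hits with their pointers. Then $f^*\in F$. The unspent members of $A$ on which $f^*$ is correct are *captured*. If $j=0$, name $f^*$ and declare the captured positions finished.

*Descent, when $j\ge1$.* While some captured unspent position $a$ satisfies (a) for $(j,\mu_a)$, $y_a$ and $P_a$, spend it. If it is in group 1, append it to the updates. Each step increases the logarithm of the weight of $f^*$ by at least $1/(3\sigma_j)$ in conditional expectation. This logarithm starts at $-2st_j$ or higher and never exceeds 0. There are at most $n$ steps, so optional stopping bounds their expected number by $6st_j\sigma_j$.

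When the descent stops, every remaining captured position has $y_a=f^*(a)\in\operatorname{supp}\mu_a$ and fails (a). It therefore satisfies (b) for some $i<j$. Move it to level $i$, with a pointer to this round. This preserves (3).

At the end, every clean unspent position is finished, and its label is given correctly by a round of level 0. Compressing these positions gives the required output instruction.

Each successful attempt at least halves $A$. Hence each level has $O(\log n)$ rounds and $O(\log n)$ attempts in expectation. By (2), the expected number of spent positions is
$$O(\log n)\Big(\sum_{j=0}^Kb_j+s\sum_{j=1}^Kt_j\sigma_j\Big)=O(sW\lambda^2\log^2n)=O(d\rho\log^5n).$$
Since $K\le W=O(n)$, each position, level and pointer takes $O(\log n)$ bits. There are $O(sW\log n)$ seeds and, in expectation, $O(sW\log n)$ updates. The names at level 0 take $O(st_0\log n)$ bits in total. Thus $\mathbb E|\Pi^*|=O(sW\log^2n)$. ∎

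To select a program, we use a bounded form of the Le Cam–Birgé test.

**Lemma A.4.** For $y\ne y'$ there are functions $\psi_{y,y'}=-\psi_{y',y}:\mathcal O\to[-2,2]$ such that $\mathbb E_P2^{\psi_{y,y'}}\le1-\gamma/2$ for all $P\in\mathcal D_y$.

*Proof.* Fix $P\in\mathcal D_y$ and $Q\in\mathcal D_{y'}$. Where $P(o)>Q(o)$, put $z=\sqrt{Q(o)/P(o)}$ and $2^{\psi(o)}=(1+z)/2$. Define $\psi$ symmetrically, with the opposite sign, where $Q(o)>P(o)$, and put $\psi=0$ elsewhere. The inequality
$$\frac{1+z}2+\frac{2z^2}{1+z}\le1+z^2-\frac{(1-z)^2}2$$
gives $\mathbb E_P2^\psi+\mathbb E_Q2^{-\psi}\le2-\gamma$, and $|\psi|\le1$.

By the minimax theorem, a single $\psi\in[-1,1]^{\mathcal O}$ satisfies this bound for all such $P,Q$. Let $v=\sup_P\mathbb E_P2^\psi$ and $v'=\sup_Q\mathbb E_Q2^{-\psi}$. Both lie in $[1/2,2]$, and $v+v'\le2-\gamma$. Adding $\frac12\log(v'/v)$ to $\psi$ makes both suprema equal to $\sqrt{vv'}\le1-\gamma/2$. ∎

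*Proof of Proposition 4.4.* Put $n=m+1$. The bound is trivial if $n<\rho$. For labelings $f,f'$, let $\Psi(f,f')$ be the sum of $\psi_{f(a),f'(a)}(o_a)$ over the positions of group 2 at which they disagree. The learner selects a program $\widehat\Pi$ whose score
$$|\Pi|+\sup_{\Pi'}\big(\Psi(f_\Pi,f_{\Pi'})-|\Pi'|\big)$$
is within 1 of the infimum.

Condition also on group 1, its annotations and the auxiliary randomness. This fixes $\Pi^*$ and all program outputs. Let $\beta$ count the positions that are spent or not clean. Let $\Delta(\Pi)$ count the positions outside group 1 at which $f_\Pi$ and $f_{\Pi^*}$ disagree. Define
$$Z=\log\sum_\Pi2^{\Psi(f_{\Pi^*},f_\Pi)+\gamma\Delta(\Pi)/4-|\Pi|}.$$
Each position outside group 1 is in group 2 independently with probability $1/2$. In the expectation of a summand, a disagreement at a clean unspent position contributes a factor of at most $(1-\gamma/4)2^{\gamma/4}\le1$. Any other position contributes at most 8. Jensen's inequality gives $\mathbb EZ\le3\beta$.

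The score of $\Pi^*$ is at most $|\Pi^*|+Z$. By the antisymmetry of $\Psi$, the score of $\widehat\Pi$ is at least $\gamma\Delta(\widehat\Pi)/4-Z-|\Pi^*|$. Therefore
$$\gamma\Delta(\widehat\Pi)/4\le2Z+2|\Pi^*|+1.$$
The output makes at most $\Delta(\widehat\Pi)+\beta$ errors on group 3. By Lemma A.3, the unconditional expectation of this number is $O((\eta n+d\rho\log^5n)/\gamma)$.

The procedure never reads an annotation from group 3. To classify a new instance, insert it at a uniformly random position among the $m$ training examples, assign it to group 3, and run the procedure. The error probability is $3/n$ times the expected number of errors on group 3. This proves Proposition 4.4. Taking $\eta=0$ gives Theorem 4.3 (i). ∎

### A.2 Proof of Theorem 4.3 (ii)

A *$(d_0,m_0)$-block* consists of a finite class of DS dimension at most $d_0$ on a finite domain, a distribution on that domain, and a prior on $(h_0,T_0)$, such that every learner with fewer than $m_0$ examples has average risk above $1/6$. Here $m_0>0$ need not be an integer.

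**Lemma A.5.** If a $(d_0,m_0)$-block exists and $d\ge d_0$, then $M(d,\varepsilon)\ge dm_0/(96d_0\varepsilon)$. Moreover, a $(1,1/(4\gamma'))$-block exists for every $\gamma'>\gamma$.

*Proof.* Take the product of $k=\lfloor d/d_0\rfloor$ copies of the block, with independent priors. Give each copy mass $24\varepsilon/k$, and put the remaining mass on an extra instance with a fixed label. Fixing some coordinates of a pseudo-cube at the values of one of its members leaves a pseudo-cube. So the product has DS dimension at most $kd_0$.

If $m\le km_0/(48\varepsilon)$, Markov's inequality shows that each copy receives fewer than $m_0$ examples with probability at least $1/2$. The average risk is then at least $24\varepsilon\cdot\frac12\cdot\frac16=2\varepsilon$. The first claim follows since $k\ge d/(2d_0)$.

For the second claim, take one instance and two equally likely labels with annotation laws of Hellinger affinity at least $1-\gamma'$. With fewer than $1/(4\gamma')$ examples, the sample laws have affinity at least $3/4$. Their total variation distance is at most $\sqrt7/4$, so the risk is at least $(1-\sqrt7/4)/2>1/6$. ∎

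**Lemma A.6.** There is an absolute constant $r_0$ with the following property. If the signal is $r$-opaque for an integer $r\ge r_0$, then for every integer $2\le u\le\lceil\log r\rceil$ there is a $(512u,\ ur^{1-1/u}/100)$-block.

*Proof.* In this proof, put $t_j=2^jr$ and $m=\lfloor ur^{1-1/u}/100\rfloor$. The domain has $r^3$ instances. All $o(1)$ terms tend to zero as $r\to\infty$, uniformly in the signal and in $u$.

**Step 1: nested partitions of the labels.** Independently for each instance $x$, draw a source according to the weights in Definition 4.2. Let $\nu_x$ be its label distribution, and use its annotation laws as the transition at $x$. Give each label in the support an independent uniformly random bit string.

A label has *level* $j\ge0$ if $t_j\le-\log\nu_x(y)<2t_j$. Let $J$ be the largest level in the finitely many sources. For $0\le j\le J$, partition $j$ at $x$ is defined as follows. Labels of level at most $j$ are singletons, and the other labels are grouped by the first $t_j$ bits of their strings. Partition $-1$ is trivial. Each partition refines the previous one, and partition $J$ consists of singletons. Write $[y]_j$ for the cell of $y$ in partition $j$.

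A cell of partition $j\ge0$ is *thin* if its mass is at most $2^{-t_j/8}$ times that of its parent cell. A label $y$ is *regular* if $[y]_j$ is thin for every $j$ from 0 to its level.

Let $Y\sim\nu_x$, and work on the event that $Y$ has level at least $j$. Averaged over the strings, the mass of $[Y]_j$ is at most $2\cdot2^{-t_j}$. It therefore exceeds $2^{-3t_j/4}$ with probability at most $2\cdot2^{-t_j/4}$. The cell $[Y]_{j-1}$ is one of at most $2^{t_j/2}$ cells, so its mass is below $2^{-5t_j/8}$ with probability at most $2^{-t_j/8}$. Outside these two events, $[Y]_j$ is thin. Summing over $j$,
$$\mathbb P(Y\text{ is not regular})\le6\cdot2^{-r/8}.\tag{4}$$

**Step 2: the class.** Build a tree with its root at depth $-1$ and its leaves at depth $J$. Each node at depth $j-1$ has $n_j=2^{8ut_j}$ children. Independently for each node at depth $j$ and each $x$, draw a cell of partition $j$ according to $\nu_x$, conditioned on lying inside the parent node's cell.

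Each leaf defines a hypothesis. For a fixed leaf, its labels are independent with laws $\nu_x$. Let $\mathcal H$ consist of the hypotheses of the leaves whose labels are all regular. By (4), the expected fraction of discarded leaves is $o(1)$.

Given their parent, two siblings at depth $j$ draw the same thin cell at $x$ with probability at most $2^{-t_j/8}$. There are at most $2^{24ut_j}$ sibling pairs at that depth. Let $\mathcal E$ be the event that no two siblings share thin cells at $512u$ instances. For large $r$ we have $r^3\le2^{r/16}$, so
$$\mathbb P(\mathcal E^c)\le\sum_j2^{24ut_j}\big(r^32^{-t_j/8}\big)^{512u}\le\sum_j2^{-8ut_j}=o(1).$$

On $\mathcal E$, the DS dimension of $\mathcal H$ is at most $512u$. Indeed, suppose there is a pseudo-cube on $512u+1$ instances, and take a hypothesis $h$ in it. Choose the instance $x$ at which the label of $h$ has the smallest level, say $j_0$. Some $h'$ differs from $h$ at $x$ and agrees with it at the other $512u$ instances. Let $j$ be the first depth at which the paths to their leaves differ. Then $j\le j_0$, since the cell of $h(x)$ at depth $j_0$ is a singleton. At each of the other instances, the two siblings at depth $j$ share their cell, and this cell is thin by regularity. This contradicts $\mathcal E$.

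**Step 3: each scale receives little information.** Fix distinct instances $x_0,\dots,x_m$. In the *ideal experiment*, their labels $Y_0,\dots,Y_m$ are independent with laws $\nu_{x_a}$, and we record
$$V=(Y_0,O_1,\dots,O_m).$$
Given the sources and strings, let $\bar P$ be the law of $V$. Let $C_j=([Y_a]_j)_{a=0}^m$, and define
$$\iota_j=\log\frac{\bar P(V\mid C_j)}{\bar P(V)}=\log\frac1{\nu_{x_0}([Y_0]_j)}+\sum_{a=1}^m\log\frac{\mathbb P([Y_a]_j\mid O_a)}{\nu_{x_a}([Y_a]_j)}.$$
Put $\theta_j=(4u+6)t_j$. We claim that, averaging also over the sources and strings,
$$\mathbb P(\iota_j>\theta_j\text{ for some }j)\le0.01+o(1).\tag{5}$$

Partition $j$ has at most $2^{3t_j}$ cells. So the first term of $\iota_j$ exceeds $4t_j$ with probability at most $2^{-t_j}$.

Consider one term of the sum, and drop the index $a$. If $Y$ has level at most $j$, the term equals $S-S'\le2t_j\varphi_{2t_j}$. In this case put $A=B=1$. Otherwise $S\ge2t_j$, and we put
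$$A=2^{\min\{S',t_j\}}\,\mathbb P([Y]_j\mid O),\qquad B=\frac{2^{-t_j}}{\nu([Y]_j)}.$$
The term then equals $(t_j-S')_++\log(AB)$. In both cases it is at most $2t_j\varphi_{2t_j}+\log(AB)$.

The strings are independent of $(Y,O)$ given the source, and each other label joins the cell of $Y$ with probability at most $2^{-t_j}$. Hence $\mathbb EA\le2$. There are at most $2^{t_j}$ cells defined by strings, so $\mathbb EB\le2$. It follows that $\mathbb E\sqrt{AB}\le2$. By independence over $a$ and Markov's inequality,
$$\mathbb P\Big(\sum_a\log(A_aB_a)>2m+2t_j\Big)\le2^{-t_j}.$$
We have $m\le ut_j$ and $\sum_j2^{-t_j}=o(1)$. So (5) follows if, with probability at least $0.99$,
$$\sum_{a=1}^m\varphi^{(a)}_{2t_j}\le u\quad\text{for all }j.\tag{6}$$

The number of scales may be arbitrarily large, so we group them. By (E1), the sums $v_j=\sum_{i<j}\mathbb E|\varphi_{2t_{i+1}}-\varphi_{2t_i}|$ lie in $[0,2]$. Group the indices $j$ by the value of $\lfloor rv_j\rfloor$. There are at most $2r+1$ groups. Within a group, the first variable has mean at most $1/r$ by opacity, and the expected total variation of the sequence is at most $1/r$. So the maximum of $\varphi_{2t_j}$ over the group has mean at most $2/r$. By the Chernoff bound for independent variables in $[0,1]$, (6) fails with probability at most
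$$(2r+1)\Big(\frac{2\mathrm em}{ru}\Big)^u\le3\Big(\frac{\mathrm e}{50}\Big)^2<0.01.$$
This proves (5).

**Step 4: the class imitates the ideal experiment.** Fix the sources and strings. Let $P_v$ be the law of $V$ when the target is leaf $v$, and let $\widehat P$ be the average of $P_v$ over all leaves. Its expectation over the tree is $\bar P$.

For an outcome $z$, let $Q_v(z)=P_v(z)$ if the cells along the path to $v$ satisfy $\bar P(z\mid C_j)\le2^{\theta_j}\bar P(z)$ for every $j$. Otherwise let $Q_v(z)=0$. Let $Q$ be the average of the $Q_v$. Then $\sum_z\mathbb E(\widehat P(z)-Q(z))$ equals the ideal probability that some $\iota_j$ exceeds $\theta_j$.

Leaves that share only the root are independent. Suppose the deepest common ancestor of $v$ and $v'$ has depth $j\ge0$. Given its cells $C_j$, the variables $Q_v(z)$ and $Q_{v'}(z)$ are independent, and each has mean at most
$$\bar P(z\mid C_j)\,\mathbb 1\{\bar P(z\mid C_j)\le2^{\theta_j}\bar P(z)\}.$$
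Hence $\mathbb E[Q_v(z)Q_{v'}(z)]\le2^{\theta_j}\bar P(z)^2$. Such pairs form at most a $1/n_j$ fraction of all ordered pairs, so
$$\operatorname{Var}Q(z)\le\bar P(z)^2\sum_j\frac{2^{\theta_j}}{n_j}\le\bar P(z)^2\sum_j2^{-2t_j}.$$
Now use $\mathbb E|\widehat P-\bar P|\le\mathbb E|Q-\mathbb EQ|+2\,\mathbb E(\widehat P-Q)$ at each $z$, sum over $z$, and average over the sources and strings. By (5),
$$\mathbb E\|\widehat P-\bar P\|_{\rm TV}\le0.01+o(1).$$

Finally, draw $x_0,\dots,x_m$ independently and uniformly. They are distinct with probability $1-o(1)$. For large $r$, some realization of the construction therefore satisfies $\mathcal E$ and has the following property: the fraction of discarded leaves plus the average total variation distance, counted as 1 when an instance repeats, is at most $0.02$.

In the ideal experiment, $Y_0$ is independent of the annotations and can be predicted with probability at most $2^{-r}$. Under the uniform prior on retained leaves, every learner with at most $m$ examples thus has risk at least $0.98-2^{-r}>1/6$. ∎

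*Proof of Theorem 4.3 (ii).* Lemma A.5 gives $M(d,\varepsilon)\ge d/(384\gamma\varepsilon)$. Since $\gamma\le1$, this also supplies the opacity term when $\rho\le r_0+1$. Otherwise, choose an integer $r\in[\rho-1,\rho)$, or an arbitrarily large integer if $\rho=\infty$. The signal is $r$-opaque. Apply Lemmas A.6 and A.5 with $u=\lceil\log r\rceil$, for which $r^{1-1/u}\ge r/2$, or with $u=2$. These choices give the terms $\rho$ and $\sqrt\rho$, respectively. ∎

**Remark A.7 (Nonconvex Families).** Upper bounds for the convex hulls apply to the original families. To transfer a block, replace each instance by many copies. For each copy and label, independently draw a member of the original family from a finite mixture that represents the required annotation law. Unless a copy is sampled twice, the data have the same law as before. A pseudo-cube cannot use two copies of one instance, so the DS dimension is unchanged.

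### A.3 Proof of Proposition 5.2 and Theorem 5.1

*Proof of Proposition 5.2.* Every source has $\mathbb Eg(Y,O)\ge p$. Labels of posterior mass below $p/(2\ell)$ contribute at most $p/2$ to this expectation. Hence $\mathbb P(S'\le\log(2\ell/p))\ge p/2$. For an $r$-spread source, it follows that
$$r\xi_r=\mathbb E(r-S')_+\ge\frac p2\Big(r-\log\frac{2\ell}p\Big).$$
If the signal is $r$-opaque, an average of the left side is at most 1, which gives the bound. ∎

*Proof of Theorem 5.1.* The implication $2\Rightarrow1$ follows from Theorem 4.3 (i), and $3\Rightarrow2$ follows from Proposition 5.2 with $\ell=1$.

For $1\Rightarrow2$, suppose $\gamma=0$ or $\rho=\infty$. Lemmas A.5 and A.6 give $(1024,m_0)$-blocks with arbitrarily large $m_0$. Place a sequence of them on disjoint domains. Extend each hypothesis by a fixed default label outside its own domain, and take the union of the classes. This class is not learnable from the signal.

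No pseudo-cube of the union uses instances $x,x'$ from two domains. Otherwise, we could pass to a neighbor at $x$ if necessary, and then at $x'$, to obtain a hypothesis with non-default labels at both. So the union has DS dimension at most $1024$ and is learnable from gold labels.

For $2\Rightarrow3$, suppose the signal is not guessable. Apply the minimax theorem to the payoff $\mathbb Eg(Y,O)$, over $g\ge0$ with $\sum_yg(y,o)\le1$. For every $\delta>0$, it gives a source with $\mathbb E\max_y\mathbb P(y\mid O)\le\delta$. Every label of this source has mass at most $\delta$. Also $\mathbb E2^{-S'}\le\delta$, so $\xi_t\le2^t\delta$ by (E2).

Fix a positive integer $r$, and put $a_0=1$. For $i=1,\dots,2r$, choose such a source $(Y_i,O_i)$ with $\delta=2^{-r-a_{i-1}}/(2r)$, and put $a_i=a_{i-1}+2rH(Y_i)$. Source $i$ is $r$-spread. By (E2), its exposure is at most $1/(2r)$ outside the interval $(a_{i-1},a_i)$. These intervals are disjoint, so the uniform average of the exposures is at most $1/r$ at every scale. Thus $\rho=\infty$. ∎

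### A.4 Proof of Proposition 5.4

Let $P,Q$ be annotation laws of distinct labels, with Hellinger affinity $1-\gamma'$. The decoder shows that their $k$-fold products are at total variation distance at least $1/3$. Hence $1/9\le1-(1-\gamma')^{2k}\le2k\gamma'$, and $\gamma\ge1/(18k)$.

Now suppose the signal is $r$-opaque with $r\ge5$. Consider an $r$-spread source with label law $\nu$, annotation laws $P_y$ and annotation marginal $\bar P$. Let $q_y$ be the probability that the decoder returns $y$ on $k$ independent draws from $\bar P$. By data processing,
$$k\operatorname{KL}(P_y\|\bar P)\ge\tfrac23\log(1/q_y)-1.$$
We have $\mathbb P(q_Y\ge2\nu(Y))\le1/2$ and $\mathbb P(S>\log(4c))\le1/4$. So a set of labels of mass at least $1/4$ satisfies both $S\le\log(4c)$ and
$$\mathbb E[S-S'\mid Y=y]=\operatorname{KL}(P_y\|\bar P)\ge\frac{2S-5}{3k}\ge\frac S{3k}.$$
For such a label, choose $t\in\{2r,4r,\dots\}$ with $S<t\le2S$. Then $\mathbb E[\varphi_t\mid Y=y]\ge1/(6k)$.

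All these scales lie in the set $\{2^jr:j\ge1,\ 2^jr\le2\log(4c)\}$, which has at most $\log\log(4c)$ elements. The exposures of every $r$-spread source thus sum to at least $1/(24k)$ over this set. Averaging over the sources gives $1/(24k)\le\log\log(4c)/r$. ∎

### A.5 Proof of Example 5.5

For either signal, two distinct questions determine the label, and three annotations contain two distinct questions with probability at least $3/4$. Proposition 5.4 gives the upper bound in (a).

For the lower bound, let $r$ be a positive integer with $4^rr\le\log q$. For $i=1,\dots,2r$, put $a_i=2^ir$, and take $Y$ uniform on $A_i^2$, where $A_i\subseteq\mathbb F_q$ has size $2^{a_i}$. Then $S=2a_i$ and $S'=a_i$, so $\xi_t\le(a_i/t)\mathbb 1\{t>a_i\}$. At every scale, these exposures sum to at most 2. The signal is therefore $r$-opaque, and $\rho=\Omega(\log\log c)$. With an infinite alphabet, every $r$ is allowed.

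For (b), put $\tau=\log q$, and consider an $r$-spread source with label law $\nu$ and $r\ge8$. Then $\tau\ge4$. Two distinct labels give the same answer for at most one $z$. Given $Y$, the $\nu$-mass of the other labels consistent with $O$ thus has mean at most $1/q$. With probability at least $1/2$ it is at most $2/q$, and then $S'\le(S-\tau)_++2$.

On this event, $\varphi_r\ge3/4$ if $S\le\tau$, and $\varphi_{3\tau}\ge1/6$ if $\tau<S\le3\tau$. Since $\mathbb P(S>3\tau)\le1/q\le1/2$, we obtain $\xi_r+\xi_{3\tau}\ge1/24$. So $r$-opacity requires $2/r\ge1/24$, that is, $r\le48$. ∎

### A.6 Proof of Example 5.6

For both signals, the largest Hellinger affinity between distinct labels is $1-1/k$. Proposition 5.2 gives $\rho\le2k+\log(2k)\le3k$. A source that is uniform on $2^k$ labels of the form $(0,B)$ has $S'=S$ unless the label is reported, so $\rho\ge k$. For the first signal, discard the blanks and run the gold learner.

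For the second signal, use the following variant of a class from [8]. On the domain $[N]$, let $h_{b,B}(x)=(b,B)$ for $x\in B$, and let $h_{b,B}(x)=b$ otherwise. A label $(b,B)$ determines the hypothesis. So a pseudo-cube on two instances could contain only the labelings $(0,0)$ and $(1,1)$, which is impossible. The DS dimension is therefore at most 1.

Draw the instances and the bit $b$ uniformly, and include each instance in $B$ independently with probability $1/k$. At a fresh instance, the annotations $0$ and $1$ each have probability $(1-1/k)/k$, whatever the value of $b$. A pair $(b,B)$ is reported with probability $1/k^2$. Until a pair is reported or an instance repeats, the data carry no information about $b$.

Every gold label determines $b$. With fewer than $k^2/10$ examples, the risk is thus at least $0.45-o(1)$ as $N\to\infty$. This gives a $(1,k^2/10)$-block, and Lemma A.5 completes the proof. ∎
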